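# A CONVERSE TURNPIKE THEOREM FOR OVERTAKING OPTIMAL PROGRAMS OF DISCRETE TIME OPTIMAL CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The existence of overtaking optimal programs is usually deduced from a turnpike property. We prove implications in the opposite direction for autonomous undiscounted problems with states in a convex polytope of $R^n$, without concavity or uniqueness assumptions. Add to the utility function the value of net investment at a fixed price vector $p$. For almost every $p$, each overtaking optimal program which satisfies a smooth local controllability condition on a set of dates of positive upper density converges to a cycle. The condition is automatic when all transitions are admissible and the utility function is of class $C^2$. In that case, for almost every $p$, there are only finitely many limit cycles, and they are stationary if overtaking optimal programs start from a dense set of states. For a generic problem of this smooth class, the asymptotic turnpike property is necessary and sufficient for the existence of an overtaking optimal program from every state.

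2020 *Mathematics Subject Classification.* 49J99, 91B62.

*Key words and phrases.* Almost periodic sequence, infinite horizon problem, overtaking optimal program, periodic program, turnpike property.

## 1. Introduction and the main results

Undiscounted optimization over an infinite horizon is used in the theory of economic growth [10, 16, 21], in control theory [5, 20] and in the physics of crystals [2]. Total utility usually diverges, and the standard remedy is the overtaking criterion of von Weizsäcker [21] and Gale [10]. Most existence theorems for this criterion follow one pattern. One proves or assumes that all good programs approach a turnpike, and then deduces that an overtaking optimal program exists [5, 10, 13, 22, 23]. Under an assumption of this kind, Zaslavski [24] showed that overtaking optimality is equivalent to several other criteria.

In this paper we ask whether the turnpike is only a tool in these proofs, or whether the criterion itself forces it. We show that in smooth problems it is forced, apart from a null set of parameters, provided that cycles are admitted as turnpikes.

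Let $R^n$ carry the Euclidean norm $\|\cdot\|$ and the inner product $p\cdot\xi$. Let $X\subset R^n$ be a compact convex polytope, let $\Omega$ be an arbitrary nonempty closed subset of $X\times X$, and let $v:\Omega\to R^1$ be bounded and upper semicontinuous. Put $\|v\|=\sup|v|$.

A finite or infinite sequence $x=\{x_t\}$ is a *program* if all pairs $(x_t,x_{t+1})$ lie in $\Omega$. Unless stated otherwise, programs are indexed by all integers $t\ge0$, which we call *dates*. A program $x$ is *overtaking optimal* if

$$\limsup_{T\to\infty}\sum_{t=0}^{T-1}[v(y_t,y_{t+1})-v(x_t,x_{t+1})]\le0$$

for every program $y$ with $y_0=x_0$.

We say that $v$ has the *asymptotic turnpike property* if there is $\bar x$ with $(\bar x,\bar x)\in\Omega$ for which the following two conditions hold. They are assumptions (A2) and (A3) of [24].

(T1) The sums $\sum_{t=0}^{T-1}[v(x_t,x_{t+1})-v(\bar x,\bar x)]$ are bounded from above, uniformly over all finite programs.

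(T2) Every program along which these sums are bounded (a *good* program) converges to $\bar x$.

For $p\in R^n$ set

$$v_p(\xi,\eta)=v(\xi,\eta)+p\cdot(\eta-\xi),$$

and call a program *$p$-optimal* if it is overtaking optimal for $v_p$. The added term is the value of net investment at the prices $p$. It telescopes, so it does not affect long-run averages, the solutions of problems with fixed endpoints, or the validity of (T1) and (T2). In particular, it cannot create a turnpike.

Our only further hypotheses are local and concern the program under study. Let $m$ be a natural number. Denote by $\sigma_m(\xi,\eta)$ the maximum of $\sum_{t=0}^{m-1}v(z_t,z_{t+1})$ over programs with $z_0=\xi$ and $z_m=\eta$, and let it be $-\infty$ if there are none. For a program $x$, a date $t\ge m$ and $\xi\in X$ put

$$\alpha_t(\xi)=\sigma_m(x_{t-m},\xi)-\sum_{i=t-m}^{t-1}v(x_i,x_{i+1}),\qquad
\beta_t(\xi)=\sigma_m(\xi,x_{t+m})-\sum_{i=t}^{t+m-1}v(x_i,x_{i+1}).$$

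These are the changes of utility before and after the date $t$ when $x$ is diverted through $\xi$. The *upper density* of a set $E$ of dates is $\limsup_{T\to\infty}T^{-1}\operatorname{Card}(E\cap[0,T))$.

A program $x$ is *flexible* if there are $m$ and a set $E$ of dates $t\ge m$, of positive upper density, with the following property. For each $\epsilon>0$ there is $\delta>0$ such that $\alpha_t(\xi),\beta_t(\xi)\ge-\epsilon$ whenever $t\in E$, $\xi\in X$ and $\|\xi-x_t\|\le\delta$.

A date $t\ge m$ is *$m$-regular* for $x$ if there are vectors $g_t,h_t$ of norm at most $m$ such that

$$\alpha_t(\xi)\ge g_t\cdot(\xi-x_t)-m\|\xi-x_t\|^2,\qquad
\beta_t(\xi)\ge h_t\cdot(\xi-x_t)-m\|\xi-x_t\|^2 \tag{1.1}$$

for all $\xi\in X$ with $\|\xi-x_t\|\le1/m$. The program is *regular* if, for some $m$, its $m$-regular dates have positive upper density. Regular programs are flexible. Neither property of a program changes when $v$ is replaced by $v_p$.

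**Remark.** Let $U\subset\Omega$ be relatively open in $X\times X$, let $v$ be of class $C^2$ on $U$, and let $K\subset U$ be compact. By changing only $x_t$, we see that for large $m$ every date $t\ge m$ with $(x_{t-1},x_t),(x_t,x_{t+1})\in K$ is $m$-regular. Thus a program is regular if this happens on a set of dates of positive upper density, whatever it does at the other dates.

If $\Omega=X\times X$, then all programs are flexible when $v$ is continuous, and all are regular when $v$ is of class $C^2$. Programs which stay on a kink of $v$ or on the boundary of $\Omega$, as is allowed in [24], need not be regular.

A bounded sequence $\{F(T)\}_{T\ge0}$ is *almost periodic* if, for each $\epsilon>0$, the integers $L\ge0$ with $\sup_T|F(T+L)-F(T)|\le\epsilon$ form an infinite set with bounded gaps. Our first result needs no perturbation and no smoothness.

**Theorem 1.1.** *Let $x$ be a flexible overtaking optimal program. Then there are a number $\mu$ and an almost periodic sequence $F$ such that*

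$$\sum_{t=0}^{T-1}v(x_t,x_{t+1})=\mu T+F(T)+o(1)\quad\text{as }T\to\infty.$$

The following theorem is our main result.

**Theorem 1.2.** *There is a set $\mathcal N\subset R^n$ of Lebesgue measure zero, depending only on $X$, $\Omega$ and $v$, with the following property. If $p\notin\mathcal N$ and $x$ is a regular $p$-optimal program, then there is a periodic program $c$ such that*

$$\lim_{t\to\infty}\|x_t-c_t\|=0.$$

*If, in addition, the sequence $v_p(x_t,x_{t+1})$ converges, then $c$ is constant.*

We call $c$ the *limit cycle* of $x$. When $\Omega=X\times X$, let $\mu(v)$ be the supremum of the mean values of $v$ along periodic programs.

**Theorem 1.3.** *Let $\Omega=X\times X$ and let $v$ be of class $C^2$. Then the following assertions hold for almost every $p\in R^n$.*

(i) *Every $p$-optimal program has a limit cycle. Only finitely many limit cycles occur, and the mean value of $v$ along each of them is $\mu(v)$.*

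(ii) *If the initial states of $p$-optimal programs are dense in $X$, then every $p$-optimal program converges to a state $\bar x$ which satisfies* (T1).

In particular, if in such a problem no periodic program is optimal on average, then for almost every $p$ there is no $p$-optimal program from any initial state.

**Theorem 1.4.** *Let $\Omega=X\times X$, let $X$ have nonempty interior, and let $2\le r<\infty$. There is a residual set $\mathcal F\subset C^r(X\times X)$ such that for each $v\in\mathcal F$ the following properties are equivalent:*

(i) *the initial states of overtaking optimal programs are dense in $X$;*

(ii) *an overtaking optimal program starts from every point of $X$;*

(iii) *$v$ has the asymptotic turnpike property.*

Nonexistence of overtaking optimal programs is known from particular models; see Brock [4], Khan and Piazza [12], and Fabbri, Faggian and Freni [8]. Converse results in control theory lead from the turnpike property to dissipativity [11]. We know of no earlier general theorem which leads from overtaking optimality to convergence without concavity, order or uniqueness assumptions. With discounting the situation is different, since arbitrary smooth dynamics can then be optimal [3].

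Theorem 1.2 should also be distinguished from generic turnpike theorems [22] and from work on the generic periodicity of optimal measures [6, 14]. There the perturbation changes the optimal long-run regimes. Here these regimes stay fixed and may be quasi-periodic or chaotic. We show that, for almost every $p$, a regular $p$-optimal program can approach only a periodic one.

The proofs use several classical ideas. The exchange of the tails of two optimal trajectories comes from Aubry–Mather theory [2, 15]. Lemma 2.1 is a standard recurrence argument [9], and Lemma 2.4 uses Minty's change of variables [18]. Lemma 6.1 is an envelope argument in the spirit of [17]. Section 7 uses Leizarowitz's representation of the utility function [13] and Mañé's generic uniqueness of optimal measures [14].

Section 2 contains auxiliary results, and Sections 3–7 contain the proofs. The examples in Section 8 show, among other things, that neither the exceptional set nor regularity can be removed from Theorem 1.2.

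## 2. Auxiliary results

**Lemma 2.1.** *Let $E_1\supset E_2\supset\cdots$ be sets of dates of positive upper density, and let*

$$D_i=\{s'-s:\ s,s'\in E_i,\ s\le s'\}.$$

*Then each $D_i$ is infinite and has bounded gaps. Every sequence of dates has a subsequence $\{t_i\}$ such that*

$$t_j-t_i\in D_i\quad\text{for all }j\ge i. \tag{2.1}$$

*Proof.* The translates $E_i+t$ and $E_i+t'$ meet exactly when $|t'-t|\in D_i$. If $E_i$ has upper density $d$, at most $1/d$ translates can be pairwise disjoint. Let $J$ be a maximal set of dates with pairwise disjoint translates. Every $t>\max J$ then lies in $J+D_i$, which proves the first assertion.

If the given sequence has a constant subsequence, (2.1) holds for it. Otherwise we may assume that the sequence is strictly increasing. Color each pair of its terms according to whether their difference lies in $D_1$. By Ramsey's theorem and the bound above, there is a subsequence all of whose differences lie in $D_1$. Repeat this for $D_2,D_3,\dots$ and take the diagonal subsequence. $\square$

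Since the sets $D_i$ decrease, both (2.1) and the property $t_i\in D_i$ are preserved when we pass to a subsequence and renumber it.

We use two known results. The first consists of Rademacher's theorem and the area formula [7, Chapter 3]. For the second, see [1, Section 2].

**Proposition 2.2.** *A Lipschitz map $P:R^n\to R^n$ is differentiable almost everywhere, and for each measurable set $K$,*

$$\int_{R^n}\operatorname{Card}(K\cap P^{-1}(p))\,dp=\int_K|\det P'(w)|\,dw.$$

**Proposition 2.3.** *Let $M\subset R^n\times R^n$ satisfy $(p-q)\cdot(c-d)\ge0$ for all $(p,c),(q,d)\in M$. Then for almost every $p$ there is at most one $c$ with $(p,c)\in M$.*

**Lemma 2.4.** *Let $C>0$ and let $\Gamma\subset R^n\times X$ satisfy*

$$(p-q)\cdot(a-b)\ge-C\|a-b\|^2\quad\text{for all }(p,a),(q,b)\in\Gamma.$$

*Then there are countably many sets $\Gamma_l\subset\Gamma$ and constants $C_l$ such that*

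$$\|a-b\|\le C_l\|p-q\|\quad\text{for all }(p,a),(q,b)\in\Gamma_l, \tag{2.2}$$

*and, for almost every $p$, there are only finitely many pairs $(p,a)\in\Gamma$, all of which lie in $\bigcup_l\Gamma_l$.*

*Proof.* For two points of $\Gamma$ the hypothesis gives

$$\|(p+2Ca)-(q+2Cb)\|^2\ge\|p-q\|^2.$$

Hence $P(p+2Ca)=p$ defines a Lipschitz map on a subset of $R^n$. Extend it to a Lipschitz map $P:R^n\to R^n$.

If $p$ lies in a closed ball $B$, the number of pairs $(p,a)\in\Gamma$ is at most $\operatorname{Card}(K\cap P^{-1}(p))$, where $K=B+2CX$ is compact. By Proposition 2.2 this number is finite for almost every $p$.

Let $W$ be the set where $P$ has an invertible derivative. By Proposition 2.2, the set $P(R^n\setminus W)$ has measure zero. For each $w\in W$ there is a natural number $k$ such that

$$\|w'-w\|\le k\|P(w')-P(w)\|\quad\text{whenever }\|w'-w\|\le1/k.$$

For each $k$, divide the set of points $w$ with this property into countably many pieces of diameter at most $1/k$. The pairs $(p,a)\in\Gamma$ for which $p+2Ca$ lies in a given piece satisfy (2.2) with the constant $(k+1)/(2C)$. These sets of pairs are the required $\Gamma_l$. $\square$

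## 3. Proof of Theorem 1.1

We prove a more detailed statement, which is needed later.

**Proposition 3.1.** *Let $x$ be a flexible overtaking optimal program. There are a number $\mu$ and an almost periodic sequence $F$ such that the sequence $A_T=\sum_{t=0}^{T-1}v(x_t,x_{t+1})-\mu T$ has the following properties:*

(a) *$A$ is bounded and $A_T-F(T)\to0$;*

(b) *every sequence of dates tending to infinity has a subsequence $\{t_j\}$ such that $A_{t_j+k}$ converges as $j\to\infty$, uniformly in $k\ge0$;*

(c) *$\sup_T|F(T+L)-F(T)|\le\limsup_{T\to\infty}|A_{T+L}-A_T|$ for every integer $L\ge0$.*

*Proof.* Let $m$ and $E$ be as in the definition of flexibility. By passing to a residue class modulo $2m$, we may assume that distinct elements of $E$ differ by at least $2m$.

Since $X$ is compact and upper density is finitely subadditive, there is $a\in X$ such that $\{t\in E:\|x_t-a\|<\delta\}$ has positive upper density for every $\delta>0$. We therefore obtain subsets $E_1\supset E_2\supset\cdots$ of $E$, of positive upper density, with

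$$\alpha_t(a),\ \beta_t(a)\ge-2^{-i}\quad\text{for }t\in E_i.$$

Let $D_i$ be as in Lemma 2.1, and put $S_T=\sum_{t=0}^{T-1}v(x_t,x_{t+1})$.

*Step 1.* Let $s,s'\in E_i$. Consider the program which follows $x$ until the date $s-m$, reaches $a$ at the date $s$, reaches $x_{s'+m}$ after $m$ more steps, and then follows the tail of $x$. Here and below, connecting segments are chosen optimally. For $k\ge m$ the utility of this program up to the date $s+k$ is

$$S_s+\alpha_s(a)+\beta_{s'}(a)+S_{s'+k}-S_{s'}.$$

Compare it with $x$, and then interchange $s$ and $s'$. For $L=s'-s>0$ we get

$$\limsup_{T\to\infty}|S_{T+L}-S_T-(S_{s'}-S_s)|\le2^{1-i}.$$

Thus the upper and lower limits of $S_T/T$ both lie within $2^{1-i}/L$ of $(S_{s'}-S_s)/L$. As $i$ is arbitrary, $\mu=\lim S_T/T$ exists.

Replace $v$ by $v-\mu$. This changes neither optimality nor the functions $\alpha_t,\beta_t$. Now $A=S$, and

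$$|A_{s'}-A_s|\le2^{1-i}\quad\text{for }s,s'\in E_i, \tag{3.1}$$

$$\limsup_{T\to\infty}|A_{T+L}-A_T|\le2^{2-i}\quad\text{for }L\in D_i. \tag{3.2}$$

*Step 2.* Let $L=s'-s>0$ with $s,s'\in E_i$. Go from $a$ to $x_{s+m}$ in $m$ steps, follow $x$ to $x_{s'-m}$, and return to $a$ in $m$ steps. This is a loop of length $L$, and by (3.1) its utility is at least $-2^{2-i}$.

At any date $t\in E_i$ we may divert $x$ to $a$, run this loop, and rejoin $x$ at $x_{t+m}$. This operation delays the rest of the program by $L$ and lowers its utility by at most $2^{3-i}$. We call it *inserting the delay $L$ at $t$*. For $L=0$ we do nothing.

We claim that for each $\epsilon>0$ there are $i$ and $T_0$ such that

$$A_{T+L}\ge A_T-\epsilon\quad\text{for all }T\ge T_0,\ L\in D_i. \tag{3.3}$$

If not, there are $\epsilon>0$, $T_j\to\infty$ and $L_j\in D_j$ with $A_{T_j+L_j}<A_{T_j}-\epsilon$. By Lemma 2.1 we may assume that $L_l-L_j\in D_j$ for $l\ge j$. After passing to a further subsequence, we can choose $t_j\in E_j$ with $T_j+m\le t_j\le T_{j+1}-m$.

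Fix $i$ with $2^{4-i}<\epsilon$. Insert the delay $L_{i+1}$ at $t_i$, and the delay $L_{j+1}-L_j$ at $t_j$ for every $j>i$. The resulting program starts from $x_0$. For each $j>i$ it is at $x_{T_j}$ at the date $T_j+L_j$, with accumulated utility at least

$$A_{T_j}-2^{4-i}>A_{T_j+L_j}+(\epsilon-2^{4-i}).$$

This contradicts overtaking optimality and proves (3.3).

The sets $D_i$ have bounded gaps and $A$ has bounded increments. Hence (3.3) with $\epsilon=1$ gives a constant $K$ such that $A_{T'}\ge A_T-K$ whenever $T'\ge T\ge T_0$. By (3.1), $A$ is bounded on the infinite set $E_1$. It follows that $A$ is bounded.

*Step 3.* We claim that for each $\epsilon>0$ there are $i$ and $T_0$ such that

$$|A_{T+L}-A_T|\le\epsilon\quad\text{for all }T\ge T_0,\ L\in D_i. \tag{3.4}$$

If not, then in view of (3.3) there are $\epsilon>0$, $T_j\to\infty$ and $L_j\in D_j$ with $A_{T_j+L_j}>A_{T_j}+\epsilon$. We may assume that $A_{T_j}$ tends to a limit $A^*$ and that $T_l-T_j\in D_j$ for $l\ge j$. By (3.3), for all large $j$ and all $l\ge j$,

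$$A_{T_l+L_j}\ge A_{T_j+L_j}-\epsilon/2>A_{T_j}+\epsilon/2.$$

Letting $l\to\infty$ and using (3.2), we obtain $A^*+2^{2-j}\ge A_{T_j}+\epsilon/2$. This is false for large $j$, so (3.4) holds.

*Step 4.* If $t_j\to\infty$ satisfies (2.1), then by (3.4) the sequences $\{A_{t_j+k}\}_{k\ge0}$ form a Cauchy sequence in the uniform norm. This proves (b).

Choose $N_j\in D_j$ with $N_j\to\infty$ such that $F(T)=\lim_jA_{N_j+T}$ exists for all $T$. Then (c) is immediate, and (3.4) gives $F(T)-A_T\to0$. By (c), (3.2) and Lemma 2.1, $F$ is almost periodic. This proves the proposition and Theorem 1.1. $\square$

## 4. An exchange inequality

Fix a natural number $m$. A point $a\in X$ is an *$m$-anchor* of a program $x$ if, for every $\delta>0$, the $m$-regular dates $t$ with $\|x_t-a\|<\delta$ have positive upper density. By compactness, $x$ has an $m$-anchor exactly when its $m$-regular dates have positive upper density.

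Partition $X$ into finitely many *cells*, each of diameter at most $1/(2m)$ and contained in the relative interior of one face of $X$. The polytope itself counts as a face.

In this section $x$ is a $p$-optimal program with an $m$-anchor $a$, and $y$ is a $q$-optimal program with an $m$-anchor $b$. We assume that $a$ and $b$ lie in the same cell. Proposition 3.1, applied to $v_p$ and to $v_q$, gives

$$A_T:=\sum_{t=0}^{T-1}v_p(x_t,x_{t+1})-\mu_xT=F(T)+o(1),$$

$$B_T:=\sum_{t=0}^{T-1}v_q(y_t,y_{t+1})-\mu_yT=G(T)+o(1).$$

The functions $\alpha_t,\beta_t$ are always computed with $v$, and a superscript indicates the program.

**Lemma 4.1.** *Let $s_i$ and $r_i$ be $m$-regular dates of $x$ and $y$, respectively, with $x_{s_i}\to a$ and $y_{r_i}\to b$. Put*

$$U_i=\limsup_{k\to\infty}\,[B_{r_i+k}-A_{s_i+k}+(p-q)\cdot y_{r_i+k}],$$

$$V_i=\limsup_{k\to\infty}\,[A_{s_i+k}-B_{r_i+k}+(q-p)\cdot x_{s_i+k}].$$

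*Then $\limsup_{i\to\infty}(U_i+V_i)\le2m\|a-b\|^2$.*

*Proof.* Let $i$ be large, and write $s=s_i$, $r=r_i$. Then $b$ is within $1/m$ of both $x_s$ and $y_r$.

No change at finitely many positive dates can improve $x$, so $\alpha^x_s+\beta^x_s\le0$ on $X$. By (1.1) and the convexity of $X$, the vector $\nu=g_s+h_s$ satisfies $\nu\cdot(\xi-x_s)\le0$ for all $\xi\in X$.

Describe $X$ by finitely many linear inequalities. Since $x_s$ is close to $a$, each inequality which is active at $x_s$ is active at $a$. It is then active at $b$, because $a$ and $b$ lie in the relative interior of the same face. Hence $x_s\pm\tau(b-x_s)\in X$ for small $\tau>0$, and so $\nu\cdot(b-x_s)=0$. The same reasoning applies to $y$. By (1.1),

$$\alpha^x_s(b)+\beta^x_s(b)\ge-2m\|b-x_s\|^2,\qquad
\alpha^y_r(b)+\beta^y_r(b)\ge-2m\|b-y_r\|^2. \tag{4.1}$$

Consider the program which follows $x$ until the date $s-m$, reaches $b$ at the date $s$, reaches $y_{r+m}$ after $m$ more steps, and then follows the tail of $y$. For $k\ge m$, its $v_p$-utility up to the date $s+k$ exceeds that of $x$ by

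$$B_{r+k}-A_{s+k}+(p-q)\cdot y_{r+k}+(\mu_y-\mu_x)k+\kappa+\alpha^x_s(b)+\beta^y_r(b), \tag{4.2}$$

where

$$\kappa=\Big[\sum_{t=0}^{s-1}v(x_t,x_{t+1})-\mu_xs-p\cdot x_0\Big]-\Big[\sum_{t=0}^{r-1}v(y_t,y_{t+1})-\mu_yr-q\cdot y_0\Big].$$

Similarly, follow $y$, pass through $b$ at the date $r$, and join $x$ at $x_{s+m}$. The $v_q$-utility of this program up to the date $r+k$ exceeds that of $y$ by

$$A_{s+k}-B_{r+k}+(q-p)\cdot x_{s+k}+(\mu_x-\mu_y)k-\kappa+\alpha^y_r(b)+\beta^x_s(b). \tag{4.3}$$

Both (4.2) and (4.3) have nonpositive upper limits as $k\to\infty$. Since $A$ and $B$ are bounded, $\mu_x=\mu_y$. Adding the two upper limits and using (4.1), we obtain

$$U_i+V_i\le2m\|b-x_s\|^2+2m\|b-y_r\|^2.$$

It remains to let $i\to\infty$. $\square$

The upper limits $U_i$ and $V_i$ may be estimated along different sequences of $k$. This allows us to compare $a$ and $b$ even if the two programs never return to them simultaneously.

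**Lemma 4.2.** $(p-q)\cdot(a-b)\ge-2m\|a-b\|^2$.

*Proof.* Choose strictly increasing sequences $s_i,r_i$ as in Lemma 4.1. By Proposition 3.1(b), we may assume that each of

$$A_{s_i+k},\quad A_{r_i+k},\quad B_{s_i+k},\quad B_{r_i+k}$$

converges as $i\to\infty$, uniformly in $k\ge0$. Put $A^*=\lim A_{s_i}$ and $B^*=\lim B_{r_i}$. By Proposition 3.1(c), there are numbers $\epsilon_i\to0$ such that

$$|F(s_i+r_j-r_i)-F(s_i)|\le\epsilon_i\quad\text{for all }j\ge i.$$

In the definition of $U_i$ take $k=r_j-r_i$ and let $j\to\infty$. This gives

$$U_i\ge B^*-F(s_i)-\epsilon_i+(p-q)\cdot b.$$

Therefore $\liminf U_i\ge B^*-A^*+(p-q)\cdot b$. In the same way, the choice $k=s_j-s_i$ gives $\liminf V_i\ge A^*-B^*+(q-p)\cdot a$. Add these inequalities and apply Lemma 4.1. $\square$

Call a natural number $N$ a *utility period* of $x$ if $A_{T+N}-A_T\to0$. By Proposition 3.1(c), the sequence $F$ is then $N$-periodic. Every positive multiple of a utility period is a utility period.

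**Lemma 4.3.** *If $x$ has only finitely many $m$-anchors, then it has a utility period.*

*Proof.* Choose $\delta>0$ such that $a$ is the only $m$-anchor of $x$ in the closed ball of radius $\delta$ about $a$. Let $E$ be the set of $m$-regular dates at which $x_t$ lies in this ball.

For some $N\ge1$ the set $E'=\{t\in E:t+N\in E\}$ has positive upper density. Indeed, otherwise for each $K$ we could remove a set of density zero from $E$ so that the remaining dates are more than $K$ apart. Then $E$ would have density zero.

For $0<\epsilon<\delta$, the compact set $\{\xi\in X:\epsilon\le\|\xi-a\|\le\delta\}$ contains no $m$-anchor of $x$. Hence the $m$-regular dates at which $x$ visits this set have density zero. Consequently there are $t_i\in E'$ with $x_{t_i}\to a$ and $x_{t_i+N}\to a$.

Apply Lemma 4.1 with $y=x$, $q=p$, $b=a$, $s_i=t_i$ and $r_i=t_i+N$. It gives

$$\limsup_{T\to\infty}(A_{T+N}-A_T)\le\liminf_{T\to\infty}(A_{T+N}-A_T).$$

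Thus $A_{T+N}-A_T$ converges, and its limit is zero because $A$ is bounded. $\square$

## 5. Proof of Theorem 1.2

Fix $m$ and a cell $Z$. Let $\Gamma$ be the set of pairs $(p,a)$ such that $a\in Z$ is an $m$-anchor of some $p$-optimal program. By Lemma 4.2 we may apply Lemma 2.4 with $C=2m$. Let $\Gamma_l$ and $C_l$ be the resulting sets and constants.

Fix also an index $l$, a natural number $N$ and $j\in\{0,\dots,N-1\}$. Let $M=M(m,Z,l,N,j)$ be the set of pairs $(p,\xi)$ for which there are a $p$-optimal program $x$, a point $a$ and $\rho\in\{0,\dots,N-1\}$ such that:

(a) $a$ is an $m$-anchor of $x$, $(p,a)\in\Gamma_l$, and $N$ is a utility period of $x$;

(b) $x_{s_i}\to a$ along some $m$-regular dates $s_i\to\infty$ with $s_i\equiv\rho\pmod N$;

(c) $\xi$ is a limit point of the sequence $\{x_{\rho+j+kN}\}_{k\ge0}$.

Let $(p,\xi)\in M$, with data $x,a,\rho,s_i$, and let $(q,\eta)\in M$, with data $y,b,\rho',r_i$. We use the notation of Section 4. Both $F$ and $G$ are $N$-periodic.

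For each fixed $i$ we can let $k\to\infty$ through values $k\equiv j\pmod N$ for which $y_{r_i+k}\to\eta$. Hence

$$U_i\ge G(\rho'+j)-F(\rho+j)+(p-q)\cdot\eta.$$

Likewise,

$$V_i\ge F(\rho+j)-G(\rho'+j)+(q-p)\cdot\xi.$$

By Lemma 4.1 and (2.2),

$$(p-q)\cdot(\xi-\eta)\ge-2m\|a-b\|^2\ge-2mC_l^2\|p-q\|^2.$$

Thus Proposition 2.3 applies to the set $\{(p,\xi+2mC_l^2p):(p,\xi)\in M\}$. It follows that for almost every $p$ there is at most one $\xi$ with $(p,\xi)\in M$.

Let $\mathcal N$ be the union of these exceptional sets over all $m,Z,l,N,j$, together with the exceptional sets of Lemma 2.4 over all $m,Z$. It is a countable union of sets of measure zero.

Let $p\notin\mathcal N$ and let $x$ be a regular $p$-optimal program. For some $m$ it has an $m$-anchor $a$, which lies in some cell $Z$. For this $m$ there are finitely many cells, so by the choice of $\mathcal N$ the program has finitely many $m$-anchors. Moreover, $(p,a)\in\Gamma_l$ for some $l$. By Lemma 4.3, $x$ has a utility period.

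Let $N$ be any utility period of $x$, and choose $\rho$ for which (b) holds. For each $j$, every limit point $\xi$ of $\{x_{\rho+j+kN}\}_{k\ge0}$ satisfies $(p,\xi)\in M(m,Z,l,N,j)$. This bounded sequence therefore has only one limit point, and it converges. Hence there is an $N$-periodic sequence $c$ with $\|x_t-c_t\|\to0$. It is a program because $\Omega$ is closed.

Finally, if $v_p(x_t,x_{t+1})$ converges, its limit is $\mu_x$. Then $N=1$ is a utility period, and $c$ is constant. Theorem 1.2 is proved. $\square$

## 6. Proof of Theorem 1.3

In this section and the next, $\Omega=X\times X$ and $v$ is of class $C^2$. A finite program $\{z_t\}_{t=0}^T$ can be closed into a cycle by the transition $(z_T,z_0)$. Therefore

$$\sum_{t=0}^{T-1}v(z_t,z_{t+1})\le T\mu(v)+2\|v\|. \tag{6.1}$$

It follows that a state $\bar x$ satisfies (T1) if and only if $v(\bar x,\bar x)=\mu(v)$. Also, any periodic program can be joined in one step from any state. Together with (6.1), this shows that the long-run average of $v$ along every $p$-optimal program is $\mu(v)$.

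**Lemma 6.1.** *Suppose that the initial states of overtaking optimal programs are dense in $X$. Then $v(x_t,x_{t+1})\to\mu(v)$ for every overtaking optimal program $x$.*

*Proof.* For overtaking optimal programs $x$ and $y$ put

$$\Delta_T=\sum_{t=0}^{T-1}[v(y_t,y_{t+1})-v(x_t,x_{t+1})].$$

Compare $x$ with $(x_0,y_1,y_2,\dots)$, and $y$ with $(y_0,x_1,x_2,\dots)$. This gives

$$v(y_0,x_1)-v(x_0,x_1)\le\liminf\Delta_T\le\limsup\Delta_T\le v(y_0,y_1)-v(x_0,y_1).$$

Thus $\omega(x,y)=\limsup\Delta_T-\liminf\Delta_T$ is finite. It satisfies the triangle inequality. Let $h(x)$ be the gradient of $v$ in its first argument at $(x_0,x_1)$. By Taylor's formula, there is a constant $C$, depending only on $v$, such that

$$\omega(x,y)\le(h(y)-h(x))\cdot(y_0-x_0)+C\|y_0-x_0\|^2. \tag{6.2}$$

Let $K$ be a natural number. Choose overtaking optimal programs $x^0=x,x^1,\dots,x^K=y$ such that $x^j_0$ is within $K^{-2}$ of $x_0+j(y_0-x_0)/K$. Apply (6.2) to consecutive programs and add. Since $h$ is bounded and the leading terms telescope,

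$$\omega(x,y)\le K^{-1}(h(y)-h(x))\cdot(y_0-x_0)+O(K^{-1}).$$

Hence $\omega(x,y)=0$, that is, $\Delta_T$ converges.

The shifted program $y_t=x_{t+1}$ is overtaking optimal, and for it $\Delta_T=v(x_T,x_{T+1})-v(x_0,x_1)$. So $v(x_T,x_{T+1})$ converges, necessarily to its average $\mu(v)$. $\square$

Let $p\notin\mathcal N$, where $\mathcal N$ is the set constructed in Section 5. Choose $m$ so large that all dates $t\ge m$ of all programs are $m$-regular. By Theorem 1.2, each $p$-optimal program has a limit cycle $c$. By continuity, the mean value of $v$ along $c$ is $\mu(v)$. The point $c_0$ is an $m$-anchor of the program, so only finitely many points $c_0$ occur.

Suppose that two limit cycles $c$ and $c'$ have the same initial point $a$. Let $N$ be a common multiple of their periods and of utility periods of the two programs. Take $\rho=0$ in Section 5. For each $j<N$, the pairs $(p,c_j)$ and $(p,c'_j)$ then belong to the same set $M(m,Z,l,N,j)$. Hence $c=c'$. This proves (i).

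Under the hypothesis of (ii), Lemma 6.1 applied to $v_p$ shows that $v_p(x_t,x_{t+1})$ converges along each $p$-optimal program $x$. By Theorem 1.2, $x$ converges to a state $\bar x$. By (i) we have $v(\bar x,\bar x)=\mu(v)$, so (T1) holds. Theorem 1.3 is proved. $\square$

## 7. Proof of Theorem 1.4

Define

$$u_v(\xi)=\sup\Big\{\sum_{t=0}^{T-1}[v(z_t,z_{t+1})-\mu(v)]:\ T\ge1,\ z_0=\xi,\ z_1,\dots,z_T\in X\Big\}.$$

By (6.1) and the choice $T=1$, we have $|u_v|\le2\|v\|$. The Lipschitz constant of $u_v$ does not exceed that of $v$. The function

$$\theta_v(\xi,\eta)=\mu(v)-v(\xi,\eta)+u_v(\xi)-u_v(\eta)$$

is continuous and nonnegative, and

$$\sum_{t=0}^{T-1}[v(x_t,x_{t+1})-\mu(v)]=u_v(x_0)-u_v(x_T)-\sum_{t=0}^{T-1}\theta_v(x_t,x_{t+1}). \tag{7.1}$$

The implication (ii)$\Rightarrow$(i) is trivial. The implication (iii)$\Rightarrow$(ii) is classical and holds for every $v$; we recall the argument.

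Assume (iii). The good programs are those with $\sum_t\theta_v(x_t,x_{t+1})<\infty$, and $(\xi,\bar x,\bar x,\dots)$ is one of them. By compactness and lower semicontinuity, this sum has a minimizer among the programs starting from $\xi$. Along every good program $u_v(x_T)\to u_v(\bar x)$. Hence (7.1) shows that the minimizer is overtaking optimal.

It remains to show that the functions which satisfy (i) but not (iii) form a meager set. The function $\mu$ is convex and continuous on $C^r(X\times X)$. Therefore the set

$$\mathcal S=\{v:\ v(\bar x,\bar x)=\mu(v)\text{ for some }\bar x\in X\}$$

is closed. We treat functions outside and inside $\mathcal S$ separately.

*Functions outside $\mathcal S$.* Let $\mathcal Z$ be the set of all $v$ for which some program $z$ satisfies $v(z_t,z_{t+1})=\mu(v)$ for every $t$. By compactness, $\mathcal Z$ is closed. If (i) holds, then by Lemma 6.1 any limit point of the shifts of an overtaking optimal program is such a program $z$. It therefore suffices to show that $\mathcal Z\setminus\mathcal S$ is nowhere dense. As both sets are closed, we need only show that it has no interior point.

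Suppose that it has one. By Mazur's theorem [19, Chapter 1], a continuous convex function on a separable Banach space has a unique subgradient at each point of a dense set. So there is an interior point $v$ of $\mathcal Z\setminus\mathcal S$ at which $\mu$ has a unique subgradient.

For each small $p$ we have $v_p\in\mathcal Z$ and $\mu(v_p)=\mu(v)$. Take a corresponding program $z$, and let $\nu_p$ be a weak limit point of the empirical measures of the pairs $(z_t,z_{t+1})$. Then $v_p=\mu(v)$ on the support of $\nu_p$, and $\int(\eta-\xi)\,d\nu_p=0$. Hence $\int v\,d\nu_p=\mu(v)$. By (6.1), $\int w\,d\nu_p\le\mu(w)$ for all $w\in C^r(X\times X)$.

Thus each $\nu_p$ is a subgradient of $\mu$ at $v$, and so $\nu_p=\nu_0$. On the support of $\nu_0$ we then have $p\cdot(\eta-\xi)=0$ for all small $p$. This support lies in the diagonal, which gives $v\in\mathcal S$, a contradiction.

*Functions in $\mathcal S$.* For a natural number $k$, let $\mathcal B_k$ be the set of all $v$ for which there are a state $\bar x$ and a two-sided sequence $\{z_t\}_{t=-\infty}^\infty\subset X$ with

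$$v(\bar x,\bar x)=\mu(v),\qquad\|z_0-\bar x\|\ge1/k,\qquad\theta_v(z_t,z_{t+1})=0\ \text{ for all }t.$$

If $v\in\mathcal S$ fails (iii), then some good program does not converge to $\bar x$. Taking a limit of suitable shifts of this program, we see that $v\in\mathcal B_k$ for some $k$. We show that $\mathcal B_k$ is nowhere dense.

Let $v$ lie in the closure of $\mathcal B_k$. Then $v\in\mathcal S$; choose $\bar x$ with $v(\bar x,\bar x)=\mu(v)$. For $\epsilon>0$ put

$$w(\xi,\eta)=v(\xi,\eta)-\epsilon\|\xi-\bar x\|^2.$$

Then $\mu(w)=\mu(v)$, and $\bar x$ is the only solution of $w(\xi,\xi)=\mu(w)$.

Suppose that $w$ is the limit of functions $w_j\in\mathcal B_k$. By the Arzelà–Ascoli theorem we may assume that $u_{w_j}$ converges uniformly to a continuous function $u$. Passing to the limit along a further subsequence, we obtain a two-sided sequence $z$ with $\|z_0-\bar x\|\ge1/k$ and

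$$w(z_t,z_{t+1})-\mu(v)=u(z_t)-u(z_{t+1})\quad\text{for all }t.$$

Since $\theta_v\ge0$, the continuous function $\phi=u_v-u$ satisfies

$$\epsilon\|z_t-\bar x\|^2\le\phi(z_t)-\phi(z_{t+1}).$$

Summation shows first that $z_t\to\bar x$ as $t\to\pm\infty$, and then that $\sum_t\|z_t-\bar x\|^2\le0$. This contradicts $z_0\ne\bar x$. Hence $w$ is not in the closure of $\mathcal B_k$. As $\epsilon$ is arbitrary, $\mathcal B_k$ is nowhere dense.

The complement $\mathcal F$ of $(\mathcal Z\setminus\mathcal S)\cup\bigcup_k\mathcal B_k$ is the required residual set. Theorem 1.4 is proved. $\square$

## 8. Examples

In all the examples $\Omega=X\times X$.

**Example 8.1 (the exceptional set is needed).** Let $f:X\to X$ be of class $C^2$ and let $v(\xi,\eta)=-\|\eta-f(\xi)\|^2$. Every orbit of $f$ is $0$-optimal. Thus a smooth problem can have chaotic optimal programs for an individual value of $p$.

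**Example 8.2 (regularity cannot be replaced by flexibility).** Let $X=[0,1]\times[-1,1]$, let $f(z)=4z(1-z)$, and consider the Lipschitz function

$$v((z,w),(z',w'))=-|z'-f(z)|-w(z'-z)-2|w'-w|.$$

Let $p=(p_1,p_2)\in[-1,1]^2$. For a program with $w_0=p_1$, summation by parts shows that its $v_p$-utility up to the date $T$ is

$$\sum_{t=0}^{T-1}\Big[-|z_{t+1}-f(z_t)|+(w_{t+1}-w_t)(p_2-z_T+z_{t+1})-2|w_{t+1}-w_t|\Big]\le0.$$

Equality holds if $w_t=p_1$ and $z_{t+1}=f(z_t)$ for all $t$. So for every $p$ in this square, each orbit of $f$ gives a flexible $p$-optimal program. Some of these orbits are dense in $[0,1]$.

**Example 8.3 (cycles do occur).** Let $X=[-1,1]$ and $v(\xi,\eta)=-\xi\eta$. Write a program with $x_0=1$ as $x_t=(-1)^tz_t$. Since $1-zz'\ge|z-z'|$ on $[-1,1]^2$,

$$\sum_{t=0}^{T-1}v(x_t,x_{t+1})\le T-(1-z_T).$$

It follows that $x_t=(-1)^t$ is $p$-optimal for all $|p|\le1$. Thus the density hypothesis in Theorem 1.3(ii) cannot be dropped.

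**Example 8.4 (quasi-periodic regimes).** Let $X=[-2,2]^2$ and let $Q$ be a rotation through an irrational multiple of $\pi$.

For $v(\xi,\eta)=-\|\eta-Q\xi\|$, the utility of any program up to the date $T$ is at most $-\|x_T-Q^Tx_0\|$. Hence $x_t=Q^tx_0$ is $p$-optimal whenever $\|x_0\|\le2$ and $\|p\|\le1$. Here $F(T)=p\cdot(Q^Tx_0-x_0)$, so the sequence $F$ in Theorem 1.1 need not be periodic.

Now take the smooth function $v(\xi,\eta)=-\|\eta-Q\xi\|^2-(\|\xi\|^2-1)^2$. Then $\mu(v)=0$, and no periodic program has mean utility zero. By Theorem 1.3, for almost every $p$ there is no $p$-optimal program from any initial state.

## References

[1] G. Alberti and L. Ambrosio, *A geometrical approach to monotone functions in $R^n$*, Math. Z. **230** (1999), 259–316.

[2] S. Aubry and P. Y. Le Daeron, *The discrete Frenkel-Kontorova model and its extensions I*, Physica D **8** (1983), 381–422.

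[3] M. Boldrin and L. Montrucchio, *On the indeterminacy of capital accumulation paths*, J. Econom. Theory **40** (1986), 26–39.

[4] W. A. Brock, *On existence of weakly maximal programmes in a multi-sector economy*, Rev. Econ. Stud. **37** (1970), 275–280.

[5] D. A. Carlson, A. Haurie and A. Leizarowitz, *Infinite Horizon Optimal Control*, Springer, Berlin, 1991.

[6] G. Contreras, *Ground states are generically a periodic orbit*, Invent. Math. **205** (2016), 383–412.

[7] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, Boca Raton, 1992.

[8] G. Fabbri, S. Faggian and G. Freni, *Non-existence of optimal programs in continuous time*, working paper, 2016, HAL halshs-01366236.

[9] H. Furstenberg, *Recurrence in Ergodic Theory and Combinatorial Number Theory*, Princeton University Press, Princeton, 1981.

[10] D. Gale, *On optimal development in a multi-sector economy*, Rev. Econ. Stud. **34** (1967), 1–18.

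[11] L. Grüne and M. A. Müller, *On the relation between strict dissipativity and turnpike properties*, Systems Control Lett. **90** (2016), 45–53.

[12] M. A. Khan and A. Piazza, *On the non-existence of optimal programs in the Robinson-Solow-Srinivasan (RSS) model*, Econom. Lett. **109** (2010), 94–98.

[13] A. Leizarowitz, *Infinite horizon autonomous systems with unbounded cost*, Appl. Math. Optim. **13** (1985), 19–43.

[14] R. Mañé, *Generic properties and problems of minimizing measures of Lagrangian systems*, Nonlinearity **9** (1996), 273–310.

[15] J. N. Mather, *Action minimizing invariant measures for positive definite Lagrangian systems*, Math. Z. **207** (1991), 169–207.

[16] L. W. McKenzie, *Turnpike theory*, Econometrica **44** (1976), 841–866.

[17] P. Milgrom and I. Segal, *Envelope theorems for arbitrary choice sets*, Econometrica **70** (2002), 583–601.

[18] G. J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J. **29** (1962), 341–346.

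[19] R. R. Phelps, *Convex Functions, Monotone Operators and Differentiability*, 2nd ed., Lecture Notes in Math. 1364, Springer, Berlin, 1993.

[20] E. Trélat and E. Zuazua, *Turnpike in optimal control and beyond: a survey*, arXiv:2503.20342, 2025.

[21] C. C. von Weizsäcker, *Existence of optimal programs of accumulation for an infinite time horizon*, Rev. Econ. Stud. **32** (1965), 85–104.

[22] A. J. Zaslavski, *Turnpike Properties in the Calculus of Variations and Optimal Control*, Springer, New York, 2006.

[23] A. J. Zaslavski, *Turnpike Phenomenon and Infinite Horizon Optimal Control*, Springer, New York, 2014.

[24] A. J. Zaslavski, *Equivalence of optimality criterions for discrete time optimal control problems*, Pure Appl. Funct. Anal. **3** (2018), 519–531.
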